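# The Exponent of the Range in Integer Programs with Two Variables per Constraint: Faster Algorithms and Matching Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasibility of an integer program with $m$ constraints, two variables per constraint, and variable ranges of size at most $U$ can be decided in time $O(mU)$. Assuming the Strong Exponential Time Hypothesis (SETH), we determine the best possible exponent of $U$ for every set of allowed coefficient ratios, up to factors polynomial in the input length. The answer depends only on the multiplicative group that the ratios generate.

If this group is generated by a reduced fraction $p/q>1$, the exponent is $\log q/\log p$. The algorithm that attains it needs no hypothesis. It also gives a 2-approximation for nonnegative weights, and an exact optimum for monotone systems with nonnegative weights. If the group is not cyclic, as happens for the coefficients $1,2,3$, then SETH rules out time $O((mU)^{1-\varepsilon})$. For monotone systems with weights of both signs, the exponent under SETH is $1$ whenever the group is nontrivial.

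**Key words:** Integer Programming, Bound Propagation, Pseudo-Polynomial Algorithm, Fine-Grained Complexity, Approximation Algorithm.

## 1 Introduction

Our starting point is the work of Bar-Yehuda and Rawitz [3] on the following problem:

$$
\begin{array}{lll}
\text{(2VIP)} & \min \sum_{i=1}^n w_ix_i & \\
& \text{s.t.}\quad a_kx_{i_k}+b_kx_{j_k}\ge c_k & k=1,\dots,m\\
& \qquad\ x_i\in[\ell_i,u_i] & i=1,\dots,n
\end{array}
$$

All data are integers, $\ell\ge0$, and $[\alpha,\beta]$ denotes an interval of integers. Weights are nonnegative except in Section 5. Constraints on a single variable are absorbed into the bounds. We write $U=\max_i(u_i-\ell_i)\ge1$, and $L$ for the length of the input in bits. A system is *monotone* if $a_kb_k<0$ for all $k$.

Lagarias [12] proved that feasibility is NP-complete even for monotone systems. Hochbaum and Naor [8] reduced optimization over monotone systems to a minimum cut, and Hochbaum, Megiddo, Naor and Tamir [7] used this to obtain a pseudo-polynomial 2-approximation. The algorithms of [3] are based on bound propagation. They decide feasibility in time $O(mU)$ and find a 2-approximation in time $O(nmU)$, both in linear space. Bordeaux et al. [4] later showed that computing the outcome of bound propagation is itself NP-hard.

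Thus some dependence on $U$ is unavoidable in general, but NP-hardness does not say how much. For special coefficients the dependence disappears. This is classical for unit coefficients [10], and de Vlas [14] gave a polynomial feasibility algorithm for monotone systems whose coefficients are powers of one fixed integer. Sharp conditional bounds on pseudo-polynomial algorithms are known for Subset Sum [1] and for programs with few constraints [6, 11]. We know of no such bound for 2VIP, and of no algorithm with a sublinear dependence on $U$ for an NP-hard set of coefficients.

We answer the question for every set of coefficient ratios. The *slope* of constraint $k$ is $|a_k/b_k|$. For a nonempty set $S$ of positive rationals, an *$S$-system* is a system with all slopes in $S\cup S^{-1}$. Let $G(S)$ be the multiplicative group generated by $S$, and define

$$
\kappa(S)=\sup\Big\{\frac{\log q}{\log p}\ :\ \frac pq\in G(S),\ \ p>q\ge1,\ \ \gcd(p,q)=1\Big\},
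$$

with $\sup\emptyset=0$. If $G(S)$ is generated by $p/q>1$, then $\kappa(S)=\log q/\log p<1$. If $G(S)$ is not cyclic, then it contains fractions arbitrarily close to $1$, and $\kappa(S)=1$.

Our main result is that **the feasibility of $S$-systems can be decided in time $U^{\kappa(S)}L^{O(1)}$, and that under SETH the exponent $\kappa(S)$ cannot be lowered.** For example, if the absolute values of the coefficients come from $\{1,2\}$, $\{2,5\}$, $\{2,3\}$ or $\{1,2,3\}$, then the exponent is $0$, $\log_52\approx0.431$, $\log_32\approx0.631$ or $1$, respectively.

In the non-cyclic case the upper bound is that of [3], and we show that it is essentially optimal in $m$ and $U$ jointly. In the cyclic case the algorithm is new. It uses space $U^{\kappa(S)}L^{O(1)}$ rather than linear space, and we do not optimize the polynomial factor.

Section 2 develops a fast propagation algorithm for slopes in a cyclic group. Section 3 turns it into feasibility and approximation algorithms. Section 4 proves the matching lower bound. Section 5 shows that the savings are lost once negative weights are allowed. Table 1 collects the bounds.

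**Table 1: Summary of Results.** Here $\kappa=\kappa(S)$, and all lower bounds assume SETH.

| Problem | Group $G(S)$ | Time | Excluded time |
|---|---|---|---|
| Feasibility; monotone optimization with $w\ge0$ | cyclic | $U^\kappa L^{O(1)}$ (Theorem 2) | $U^{\kappa-\varepsilon}L^{O(1)}$, if $\kappa>0$ |
| Feasibility; monotone optimization with $w\ge0$ | not cyclic | $O(mU)$ [3] | $(mU)^{1-\varepsilon}$ |
| 2-approximation, or a report of infeasibility | cyclic | $U^\kappa L^{O(1)}$ (Theorem 2) | $U^{\kappa-\varepsilon}L^{O(1)}$, if $\kappa>0$ |
| 2-approximation, or a report of infeasibility | not cyclic | $O(nmU)$ [3] | $(mU)^{1-\varepsilon}$ |
| Monotone optimization with polynomially bounded weights of both signs | nontrivial | $(mU)^{1+o(1)}$ [5, 8] | $U^{1-\varepsilon}L^{O(1)}$ (Theorem 5) |

## 2 Propagation Algorithm

In this section $p>q\ge1$ are coprime integers, which may be part of the input. We put $\rho=p/q$ and $\kappa=\log q/\log p$, so that $q=p^\kappa$ and $\rho=p^{1-\kappa}$.

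Ordinary propagation may raise a bound by one unit at a time. To accelerate it we merge consecutive constraints, as de Vlas [14] does for $q=1$. When $q>1$ the merged constraints have no short description, but they are periodic. A chain whose accumulated slope stays between $1$ and $\rho^J$ has period $q^J$, so it can be tabulated. A chain whose accumulated slope exceeds $\rho^J$ matters for only about $U/\rho^J$ starting values. The two quantities balance at $p^J\approx U$, where both are about $U^\kappa$.

**Definition 1:** An *arc system* has integer variables $y_1,\dots,y_n$ with bounds $0\le y_i\le u_i\le U$, and a set of arcs. Each arc $e=(i,j)$ carries a function
$$f_e(t)=\lceil\rho^{k_e}t+c_e\rceil,\qquad k_e\in\mathbb Z,\ c_e\in\mathbb Q,$$
and imposes $y_j\ge f_e(y_i)$.

For a walk $W=(e_1,\dots,e_s)$ let $f_W=f_{e_s}\circ\dots\circ f_{e_1}$. The empty walk gives the identity. The *heights* of $W$ are the numbers $0,\ k_{e_1},\ k_{e_1}+k_{e_2},\dots$

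**Observation 1:** A feasible arc system has a least solution $y^*$. If $0\le z\le y^*$, then $y^*_j$ is the maximum of $f_W(z_i)$ over all $i$ and all walks $W$ from $i$ to $j$.

**Proof:** The functions $f_e$ are nondecreasing, so solutions are closed under coordinatewise minimum. By induction on the walk, $f_W(z_i)\le y^*_j$. The vector of maxima therefore lies between $z$ and $y^*$. It satisfies every arc, so it equals $y^*$. □

Let $J=\lfloor\log_pU\rfloor$, and let $\Delta$ be the least multiple of $q^J$ with $\rho^{J+1}\Delta\ge U+1$. From $p^J\le U<p^{J+1}$ we get $q^J\le U^\kappa$ and $\rho^{J+1}\ge U^{1-\kappa}$. Hence
$$\Delta\le (U+1)/\rho^{J+1}+q^J\le3U^\kappa. \tag{1}$$

**Definition 2:** A walk is *narrow* if any two of its heights differ by at most $J$. The *level graph* has vertex set $V=[1,n]\times[0,J]$, and the vertex $v=(i,d)$ has *level* $d(v)=d$. For each arc $e=(i,j)$ it has an arc from $(i,d)$ to $(j,d+k_e)$, with function $f_e$, whenever both vertices exist. A walk in the level graph is *anchored* if its lowest level is attained at one of its two ends.

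The narrow walks are exactly the projections of walks in the level graph.

**Observation 2:** Let $W$ be a walk from $v$ to $v'$ in the level graph, all of whose levels are at least $g$. Let $\delta$ be an integer multiple of $q^{J-g}$. Then
$$f_W\big(t+\rho^{d(v)-g}\delta\big)=f_W(t)+\rho^{d(v')-g}\delta .$$

Indeed, $\rho^{d-g}\delta$ is an integer for every $d\in[g,J]$, so the shift passes through each ceiling.

**Observation 3:** Let $F:\mathbb Z\to\mathbb Z$ be nondecreasing, with $F(t+P)=F(t)+P'$ for positive integers $P,P'$. Then $F(t)>F(t-1)$ for at most $\min\{P,P'\}$ points $t\in[1,P]$. Binary search finds each such point with $O(\log(P+1))$ evaluations of $F$. Once these points, their values and $F(0)$ are stored, any value of $F$ can be found by one division and one binary search.

We call this stored list the *table* of $F$. A maximum over general narrow walks need not have a small table, but a maximum over anchored walks does. The routine in Figure 1 therefore stores only functions $T_s[v,v']$ of anchored walks. The other functions are evaluated on demand from
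$$R_s^g[v,v']=\max_{z\in V:\ g\le d(z)\le\min\{d(v),d(v')\}}T_s[z,v']\circ T_s[v,z]. \tag{2}$$
A maximum over an empty set is undefined, and terms involving an undefined function are omitted.

```
Routine BuildTables
  For all v, v' in V
     Tabulate T_0[v,v'], the maximum of the functions of the arcs
     from v to v' and, if v = v', of the identity
  s* ← ⌈log2(nU)⌉
  For s = 0 to s* − 1, and for all v, v' in V
     g ← min{d(v), d(v')}
     Tabulate T_{s+1}[v,v'], the maximum of R_s^g[z,v'] ∘ R_s^g[v,z]
     over all z in V with d(z) ≥ g
  Let R denote R_{s*}^0
```
*Figure 1: Routine BuildTables.*

**Lemma 1:** Routine *BuildTables* runs in time $U^\kappa L^{O(1)}$. Afterwards $R[v,v']$ can be evaluated on $[0,U]$ in time $L^{O(1)}$. This function is the maximum of $f_W$ over a finite set of walks from $v$ to $v'$, and the set includes all such walks with at most $nU$ arcs.

**Proof:** We claim that $T_s[v,v']$ is the maximum of $f_W$ over a set of anchored walks with at most $4^s$ arcs, and that this set includes all anchored walks from $v$ to $v'$ with at most $2^s$ arcs. The claim holds for $s=0$.

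Assume it for $s$. The functions are nondecreasing, so composition distributes over maxima. Every walk represented in (2) stays at levels at least $g$ and has at most $2\cdot4^s$ arcs. Conversely, take a walk with at most $2^s$ arcs that stays at levels at least $g$. Cutting it at a lowest vertex gives two anchored walks, so it is represented in (2). The claim for $s+1$ follows by cutting an anchored walk in the middle. Taking $s=s^*$ and $g=0$ in (2) gives the assertion about $R$.

Apply Observation 2 with $g=\min\{d(v),d(v')\}$ and $\delta=q^{J-g}$. It shows that $T_s[v,v']$ satisfies Observation 3 with $P\le p^J\le U$ and $\min\{P,P'\}=q^{J-g}\le U^\kappa$. There are $(s^*+1)|V|^2$ tables. One evaluation needed for a table at stage $s+1$ takes $O(|V|^2)$ lookups at stage $s$.

It remains to bound the numbers. Every walk involved has $O(n^2U^2)$ arcs, and the product of the slopes along any part of it is at most $\rho^J\le U$. Hence all numbers have $L^{O(1)}$ bits. □

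The algorithm in Figure 2 propagates along single arcs and along the tabulated walks.

```
Algorithm LeastSolution
  Call BuildTables
  y ← 0
  Repeat 4nΔ + 3 rounds
     y' ← y
     For each arc e = (i,j):             y'_j ← max{y'_j, f_e(y_i)}
     For all v = (i,d), v' = (j,d'):     y'_j ← max{y'_j, R[v,v'](y_i)}
     y ← y'
     If y_i > u_i for some i then return "fail"
  If y satisfies all arcs then return y, else return "fail"
```
*Figure 2: Propagation Algorithm.*

**Lemma 2:** If the arc system is feasible, then $y=y^*$ after $4n\Delta+3$ rounds.

**Proof:** By Observation 1 and Lemma 1, $y\le y^*$ throughout. Let $z$ be the value of $y$ after two rounds, and fix $j$. Among the walks from a variable $i$ to $j$ with $f_W(z_i)=y^*_j$, choose one with the fewest arcs. Denote its variables by $i_0,\dots,i_r$ and its heights by $h_0,\dots,h_r$. Let $t_0=z_{i_0},t_1,\dots,t_r$ be the values computed along it. Then $0\le t_s\le y^*_{i_s}\le U$, and the following hold.

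(a) $t_s>z_{i_s}$ for $s\ge1$. Otherwise the walk could start at position $s$.

(b) If $i_s=i_{s'}$ and $s<s'$, then $t_s<t_{s'}$. Otherwise the part between these positions could be deleted.

In particular $r\le nU$, so Lemma 1 applies to every narrow part of the walk.

Cut the walk into pieces from left to right. A piece that starts at position $\alpha$ ends at the first position $\beta$ at which it stops being narrow, and the next piece starts at $\beta$. A final narrow remainder, possibly empty, is left over. Each piece is a narrow walk followed by one arc, so the algorithm traverses it in two rounds. It traverses the remainder in one round. It thus suffices to show that there are at most $2n\Delta$ pieces. There are two kinds.

**Case 1: The last arc leaves upwards.** Let $s\in[\alpha,\beta-1]$ have minimum height, so that $h_\beta-h_s\ge J+1$. Place the part from $s$ to $\beta-1$ in the level graph, starting at level $0$ and ending at level $d=h_{\beta-1}-h_s$.

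Suppose we replace $t_s$ by $t_s+\Delta$. By Observation 2, the value at position $\beta-1$ grows by $\rho^d\Delta$. The value at position $\beta$ then grows by at least
$$\lfloor\rho^{h_\beta-h_s}\Delta\rfloor\ge U+1 .$$
Since $t_\beta\ge0$ and $y^*_{i_\beta}\le U$, we cannot have $y^*_{i_s}\ge t_s+\Delta$. Therefore
$$y^*_{i_s}-\Delta<t_s\le y^*_{i_s}.$$
Different pieces give different positions $s$. By (b), there are at most $n\Delta$ pieces of this kind.

**Case 2: The last arc leaves downwards.** Now $h_\beta$ is the lowest height in the piece. Let $s$ be the last position in the piece with $h_s\ge h_\beta+J+1$. The part from $s+1$ to $\beta$ can be placed in the level graph, starting at level $d=h_{s+1}-h_\beta$ and ending at level $0$.

The arc $e$ from position $s$ to $s+1$ has $k_e\le d-J-1$. Hence
$$\rho^{k_e}t_s\le\rho^dU/\rho^{J+1}\le\rho^d\Delta .$$
The right-hand side is an integer, so $f_e(0)\ge t_{s+1}-\rho^d\Delta$. Consequently $y_{i_{s+1}}\ge t_{s+1}-\rho^d\Delta$ after the very first round. By Observation 2, the second round gives $z_{i_\beta}\ge t_\beta-\Delta$. Together with (a),
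$$z_{i_\beta}<t_\beta\le z_{i_\beta}+\Delta .$$
By (b), there are at most $n\Delta$ pieces of this kind as well. □

**Theorem 1:** In time $U^\kappa L^{O(1)}$, Algorithm *LeastSolution* returns the least solution of an arc system, or correctly reports that there is none.

**Proof:** Any vector that the algorithm returns is a solution. If a solution exists, then $y^*$ is returned by Lemma 2. By (1) there are $O(nU^\kappa)$ rounds, and by Lemma 1 each takes time $L^{O(1)}$. □

## 3 From Propagation to Approximation

We return to 2VIP systems, not necessarily monotone. The reduction in this section is the halving and local-ratio scheme of [3]. We include a proof because we need to count the calls to propagation and to keep all numbers short.

A *literal* is one of $x_i,-x_i$. Every constraint can be written as $az+a'z'\ge c$, with $a,a'>0$ and literals $z,z'$. For a box, let $\mathrm{lo}(z)$ and $\mathrm{hi}(z)=-\mathrm{lo}(-z)$ be the bounds that it gives to $z$.

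**Definition 3:** A nonempty integer box is *tight* if every constraint satisfies
$$a\,\mathrm{lo}(z)+a'\,\mathrm{hi}(z')\ge c\qquad\text{and}\qquad a\,\mathrm{hi}(z)+a'\,\mathrm{lo}(z')\ge c .$$

A single point is a tight box exactly when it satisfies all constraints.

**Lemma 3:** Suppose all slopes are integer powers of $\rho$. Given a box $B$ with ranges at most $U$, in time $U^\kappa L^{O(1)}$ we can find the largest tight box in $B$, or report that there is none.

**Proof:** The first condition of Definition 3 reads
$$\mathrm{lo}(z)\ge(a'/a)\,\mathrm{lo}(-z')+c/a,$$
and the second is symmetric. Take the $2n$ new lower bounds as variables, each confined to the range of its literal in $B$ and translated to start at $0$. This gives an arc system, and every tight box in $B$ is a solution of it. If the least solution exists and describes a nonempty box, then that box is tight and contains all the others. Otherwise there is no tight box. □

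Call this routine *Tighten*. Its output contains every feasible point of $B$.

**Lemma 4:** If $x$ satisfies all constraints and $B$ is tight, then the coordinatewise projection of $x$ onto $B$ satisfies all constraints.

**Proof:** Consider $az+a'z'\ge c$. It remains true if the projection decreases neither literal. If the projection decreases $z$, say, then $z$ becomes $\mathrm{hi}(z)$, while $z'$ ends up at least $\mathrm{lo}(z')$. Tightness applies. □

As in [3], we allow an objective $\sum_i\omega_i(x_i)$. Each $\omega_i$ is nonnegative, nondecreasing, integer valued and computable in polynomial time. In Figure 3, $P_i$ is the amount paid so far for $x_i$, and $|d|=\sum_id_i$.

```
Algorithm Approximate
  P ← 0
  Candidates ← {Tighten(input box)}, without failures
  Loop
     If there is no candidate then return "fail"
     For each candidate B', with lower corner l', let
        d(B')_i = max{0, ω_i(l'_i) − P_i}
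     Let B be a candidate with the least |d(B)|
     If there is a second candidate B'
        Then choose an integer vector 0 ≤ e ≤ d(B') with |e| = |d(B)|
        Else e ← 0
     P ← P + max{d(B), e}
     If B is a single point then return it
     Split B in half along a variable that is not yet fixed
     Candidates ← the results of Tighten on the two halves, without failures
```
*Figure 3: 2-Approximation Algorithm.*

**Theorem 2:** Let $p>q\ge1$ be coprime, and let $\kappa=\log q/\log p$. For 2VIP systems whose slopes are integer powers of $p/q$, each of the following can be done in time $U^\kappa L^{O(1)}$:

1. deciding feasibility;
2. finding a 2-approximation, if the system is feasible;
3. finding an optimal solution, if the system is feasible and monotone.

**Proof:** Algorithm *Approximate* calls *Tighten* $O(n\log(U+1))$ times. Any point that it returns is a tight box, and so is feasible.

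Suppose the system is feasible, and let $x^*$ be optimal. In the first iteration put $x'=x^*$. In later iterations let $x'$ be the projection of $x^*$ onto the box that was just split. By Lemma 4, $x'$ is feasible, so it lies in some candidate. Hence the algorithm never fails.

After each payment $P_i\ge\omega_i(\ell_i)$, where $\ell$ is the lower corner of the chosen box. Thus at the start of every iteration
$$\omega_i(x'_i)\le\max\{\omega_i(x^*_i),P_i\}. \tag{3}$$
We show that the invariant
$$|P|\le2\sum_i\min\{P_i,\omega_i(x^*_i)\}$$
is maintained. An iteration increases $|P|$ by at most $2|d(B)|$. Suppose $x'$ lies in the candidate $C$. By (3), $d(C)_i\le\max\{0,\omega_i(x^*_i)-P_i\}$. So the $i$th term of the sum grows by at least $d(B)_i$ if $C=B$, and by at least $e_i$ otherwise. In both cases the sum grows by at least $|d(B)|$, which proves the invariant. The returned point costs at most $|P|$, and therefore at most twice the optimum.

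In a monotone system the lower corner of a tight box is feasible, by Definition 3. One call to *Tighten* thus yields the least feasible point, which is optimal. □

Theorem 2 gives the bound $U^{\kappa(S)}L^{O(1)}$ whenever $G(S)$ is cyclic. For the trivial group take $p/q=2$. In all remaining cases $\kappa(S)=1$, and the algorithms of [3] give the bound.

## 4 Lower Bounds

SETH [9] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. We may assume that a formula has at most $(2N)^k$ clauses.

All systems constructed below are monotone. We allow negative bounds and rational right-hand sides, since translation and rounding remove both. Hidden constants may depend on $S$ and on the chosen fraction $\rho$.

### 4.1 Changing the Slopes

If $\sigma=P/Q$ and $t$ is an integer, then $\lfloor\sigma t\rfloor=\lceil\sigma t-(Q-1)/Q\rceil$. So both $y\ge\lceil\sigma x\rceil$ and $y\ge\lfloor\sigma x\rfloor$ are single monotone constraints.

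Chaining constraints multiplies their slopes, but it also introduces rounding errors. The next lemma removes these errors, and explains why only the group $G(S)$ matters.

**Lemma 5:** Fix $\theta\in G(S)$. The constraint $y\ge\theta x+c$ can be replaced by $O(1)$ monotone constraints with slopes in $S\cup S^{-1}$, using $O(1)$ new variables, without changing the feasible pairs $(x,y)$. If $|x|\le X$ and $X\ge1$, the new variables can be given bounds of absolute value $O(X)$.

**Proof:** Write $\theta=\sigma_1\cdots\sigma_s$, with $s\ge1$ and all $\sigma_i\in S\cup S^{-1}$. Let $Q$ be the product of the denominators of the $\sigma_i$, and put
$$\pi(t)=\lfloor\sigma_s\lfloor\cdots\lfloor\sigma_1t\rfloor\cdots\rfloor\rfloor .$$
Then $\pi(t)\le\theta t$, with equality when $Q$ divides $t$.

For each $r\in[0,Q-1]$, use a chain of $s$ constraints to impose
$$y\ge\pi(x-r)+\lceil\theta r+c\rceil .$$
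The right-hand side is at most $\lceil\theta x+c\rceil$, and equals it when $x\equiv r\pmod Q$. So the $Q$ chains together are equivalent to the given constraint. When they are satisfiable, the new variables can be set to the intermediate values in $\pi(x-r)$, which are $O(X)$. □

From now on we fix a reduced fraction $\rho=p/q>1$ in $G(S)$, and use the slopes $\rho$, $1$ and $1/\rho$ freely. Lemma 5 converts the resulting systems into $S$-systems, at a constant factor in size and range.

### 4.2 Reading Digits

Define $\varphi(t)=\lceil\rho t\rceil$ and $\psi(z)=\lfloor z/\rho\rfloor$. Superscripts denote iteration. The map $\varphi$ is strictly increasing, and $\psi(z)\ge t$ holds if and only if $z\ge\varphi(t)$. By induction we obtain:

**Observation 4:** $\psi^i(z)=t$ if and only if $\varphi^i(t)\le z<\varphi^i(t+1)$.

**Definition 4:** The *ascending digits* of $t$ are $A_i(t)=\varphi^i(t)\bmod q$. The *descending digits* of $t$ are $D_i(t)=\psi^i(t)\bmod p$.

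The following fact is familiar from parity vectors in the $3x+1$ problem [13] and from rational base number systems [2].

**Lemma 6:** For every $\nu\ge1$, the map $(A_0,\dots,A_{\nu-1})$ is a bijection from $[0,q^\nu-1]$ to $[0,q-1]^\nu$. The map $(D_0,\dots,D_{\nu-1})$ is a bijection from $[0,p^\nu-1]$ to $[0,p-1]^\nu$.

**Proof:** Take distinct $t,t'\in[0,q^\nu-1]$, and write $t'=t+q^is$ with $i<\nu$ and $q\nmid s$. Then $\varphi^i(t')=\varphi^i(t)+p^is$. Since $p$ and $q$ are coprime, $A_i(t')\ne A_i(t)$. Thus the first map is injective, and hence bijective. For the second, use $\psi^i(t+p^is)=\psi^i(t)+q^is$ in the same way. □

Reaching $\nu$ ascending digits stretches a range of size $q^\nu$ to one of size about $p^\nu$. This is the source of the exponent $\log q/\log p$ in the lower bound. The next lemma shows that a chain of constraints can test one such digit and then recover the original number.

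**Lemma 7:** For $i\in[0,\nu-1]$ and $r\in[0,q-1]$ there is a nondecreasing function $g_{i,r}$ such that $g_{i,r}(t)\le t$ for all $t$, with equality if and only if $A_i(t)=r$. For $|x|\le q^\nu$, the relation $y\ge g_{i,r}(x)$ can be imposed by $O(\nu)$ constraints whose new variables have bounds of absolute value $O(p^\nu)$.

**Proof:** Let
$$\tau_r(z)=r+\big\lfloor\lfloor\rho(z-r)\rfloor/\rho\big\rfloor,\qquad g_{i,r}=\psi^i\circ\tau_r\circ\varphi^i .$$
We have $\tau_r(z)\le z$. Equality holds exactly when $\rho(z-r)$ is an integer, that is, when $z\equiv r\pmod q$. The first claim now follows from Observation 4.

The function $g_{i,r}$ is a composition of $2i+2$ rounded linear maps, and we use one constraint for each. Since $|\varphi^i(x)|\le\rho^i(|x|+1/(\rho-1))$, all intermediate values are $O(p^\nu)$. □

### 4.3 The Reduction

**Definition 5:** A *switching network* is a directed graph without loops, with a source and a distinct sink. Each arc is either unlabelled or labelled by a pair $(i,r)\in[0,\nu-1]\times[0,q-1]$. An arc is *open at $t$* if it is unlabelled or if its label satisfies $A_i(t)=r$.

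**Lemma 8:** From a switching network with $M$ vertices and arcs we can construct a monotone $S$-system with $O(\nu(M+1))$ constraints and $U=\Theta(p^\nu)$. The system is feasible if and only if, for some $t\in[0,q^\nu-1]$, no path from the source to the sink is open at $t$.

**Proof:** Give each vertex $v$ a variable $x_v$. The source variable ranges over $[0,q^\nu-1]$, and the others over $[-p^\nu,p^\nu]$ subject to $-1\le x_v\le q^\nu$. For an arc $(v,v')$ with label $(i,r)$, impose $x_{v'}\ge g_{i,r}(x_v)$ by Lemma 7. For an unlabelled arc impose $x_{v'}\ge x_v$. Finally, impose
$$x_{\rm source}\ge x_{\rm sink}+1 .$$
To have $U=\Theta(p^\nu)$ in every case, add two new variables with range $[0,p^\nu]$ and require one to be at least the other.

Suppose a solution has $x_{\rm source}=t$. By Lemma 7 and monotonicity, every vertex reachable along arcs open at $t$ has value at least $t$. The last constraint shows that the sink is not such a vertex.

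Conversely, suppose no path to the sink is open at $t$. Give the value $t$ to the vertices reachable along open arcs, and $t-1$ to all others. An arc leaving a vertex of value $t-1$ demands at most $t-1$. So does a closed arc leaving a vertex of value $t$. An open arc leaving a vertex of value $t$ demands $t$, which its head has. The sink has value $t-1$, so the system is feasible. □

**Theorem 3:** Assume SETH, and let $\kappa=\kappa(S)>0$. For all $\gamma,\varepsilon>0$, no algorithm decides in time $O(U^{\kappa+\gamma-\varepsilon})$ the feasibility of monotone $S$-systems with $m\le U^\gamma$ constraints and $O(\log U)$-bit numbers.

**Proof:** We may assume $\varepsilon<\min\{\kappa,\gamma\}$. Choose $p/q\in G(S)$ with $\log q/\log p>\kappa-\varepsilon/4$. In particular $q\ge2$. Next choose a constant $\beta$ such that
$$\lfloor\beta\log_2q\rfloor\ge(\kappa-\varepsilon/2)\,\beta\log_2p .$$
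Fix a surjection from blocks of $\beta$ digits onto strings of $\lfloor\beta\log_2q\rfloor$ bits. For a multiple $\nu$ of $\beta$, put
$$N_1=\frac\nu\beta\lfloor\beta\log_2q\rfloor,\qquad N_2=\lfloor(\gamma-\varepsilon/4)\,\nu\log_2p\rfloor .$$

Given a $k$-CNF formula on $N$ variables, take the least such $\nu$ with $N_1+N_2\ge N$. After adding $O(1)$ dummy variables, split the variables into parts of sizes $N_1$ and $N_2$. By Lemma 6, every assignment to the first part is encoded by the ascending digits of some $t\in[0,q^\nu-1]$. Each clause involves at most $k\beta$ of these digits.

We build a network of $2^{N_2}$ sections in series, one for each assignment $\alpha$ to the second part. Consider a clause that is not satisfied by $\alpha$, together with a setting of the digits it involves that falsifies its first-part literals. For each such pair, add a path across the section of $\alpha$ that tests this setting. If the clause involves no digits, the path is one unlabelled arc.

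The section of $\alpha$ can be crossed at $t$ exactly when the assignment $(t,\alpha)$ violates some clause. Hence the whole network cannot be crossed at $t$ exactly when $t$ extends to a satisfying assignment. By Lemma 8, the resulting system is feasible if and only if the formula is satisfiable.

For fixed $k$ the system has $U=\Theta(p^\nu)$ and $2^{N_2}N^{O(1)}$ constraints. This is at most $U^\gamma$ for large $N$. The construction takes time $2^{N_2}N^{O(1)}=O(U^{\kappa+\gamma-\varepsilon})$. Moreover,
$$N\ge(\kappa+\gamma-3\varepsilon/4)\log_2U-O(1).$$
An algorithm as in the statement would therefore solve $k$-SAT in time $O(2^{(1-\delta)N})$, where
$$1-\delta=\frac{\kappa+\gamma-\varepsilon}{\kappa+\gamma-3\varepsilon/4}<1 .$$
This $\delta$ does not depend on $k$, which contradicts SETH. □

**Corollary 4:** Assume SETH, and let $\varepsilon>0$.

1. If $\kappa(S)>0$, the feasibility of monotone $S$-systems cannot be decided in time $U^{\kappa(S)-\varepsilon}L^{O(1)}$.
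2. If $G(S)$ is not cyclic, it cannot be decided in time $O((mU)^{1-\varepsilon})$. In particular this holds for coefficients in $\{\pm1,\pm2,\pm3\}$.

**Proof:** For the first claim, suppose the polynomial factor is $L^C$, and apply Theorem 3 with $\gamma=\varepsilon/(2C)$. For the second, apply it with $\kappa=1$ and any $\gamma>0$. □

The same bounds hold for any optimization or approximation algorithm that must detect infeasibility. They also hold for computing the outcome of bound propagation, since one call to *Tighten* decides the feasibility of a monotone system.

## 5 Monotone Systems with General Weights

Hochbaum and Naor [8] optimize weights of arbitrary signs over a monotone system by one minimum cut computation in a graph of size $O((m+n)U)$. Suppose every variable occurs in a constraint and the weights are polynomially bounded. Then the maximum flow algorithm of Chen et al. [5] gives randomized time $(mU)^{1+o(1)}$.

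If all slopes are $1$, the problem has a totally unimodular formulation and is polynomial. Zambelli [15] gives a strongly polynomial algorithm for the mixed-integer version of this case. We show that any other slope forces the exponent $1$. This includes the slope $2$, for which nonnegative weights can be optimized in polynomial time.

Fix a reduced fraction $\rho=p/q\ge2$ in $G(S)$. One exists whenever the group is nontrivial. The idea is to use the objective function to read *descending* digits, which does not stretch the range.

Call a function *rigid* if it is a composition of maps $t\mapsto\lceil\theta t+c\rceil$ with $\theta\in\{\rho,1,1/\rho\}$. The graph of each such map is defined by two monotone constraints. Hence, for a variable $z$ and a rigid function $g$, we can add any of the terms
$$g(z),\qquad -g(z),\qquad \max\{z,g(z)\}$$
to a minimization objective. For the last term we use a new variable of weight $1$ that is at least $z$ and at least $g(z)$.

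For $i\in[0,\nu-1]$ and $r\in[0,p-1]$ define
$$
o_i(z)=z-\varphi^{i+1}(\psi^{i+1}(z)),\qquad
E_{i,r}(z)=\begin{cases}o_i(z)&\text{if }\psi^{i+1}(z)\equiv r\pmod p,\\0&\text{otherwise.}\end{cases}
$$

**Lemma 9:** Let $z$ be a variable with $0\le z=O(p^\nu)$. Either of the terms $E_{i,r}(z)$ and $-E_{i,r}(z)$ can be added to the objective, using $O(\nu)$ constraints and new variables with bounds of absolute value $O(p^\nu)$.

**Proof:** Let
$$\sigma_r(y)=r+\big\lceil\rho\lceil(y-r)/\rho\rceil\big\rceil .$$
Then $y\le\sigma_r(y)\le y+\rho+1$, and $\sigma_r(y)=y$ exactly when $y\equiv r\pmod p$. The function $g=\varphi^{i+1}\circ\sigma_r\circ\psi^{i+1}$ is rigid.

Put $y=\psi^{i+1}(z)$ and apply Observation 4. If $y\equiv r$, then $g(z)=\varphi^{i+1}(y)\le z$. Otherwise $g(z)\ge\varphi^{i+1}(y+1)>z$. Therefore
$$E_{i,r}(z)=\max\{z,g(z)\}-g(z),$$
which is a sum of available terms. For the opposite sign use
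$$-E_{i,r}(z)=\sum_{r'\ne r}E_{i,r'}(z)-o_i(z),$$
and note that $o_i$ is a difference of rigid functions. All intermediate values are $O(z+\rho^\nu)=O(p^\nu)$. □

**Theorem 5:** Assume SETH, and suppose $G(S)$ is nontrivial. For every $\varepsilon>0$, no algorithm minimizes a linear function over monotone $S$-systems in time $U^{1-\varepsilon}L^{O(1)}$. This holds even for feasible systems with weights in $\{-1,0,1\}$.

**Proof:** We may assume $\varepsilon<1$. Fix an integer $\beta>2/\varepsilon$. Given a $k$-CNF formula on $N$ variables, encode its assignments by the descending digits of a variable $t\in[0,p^\nu-1]$. As in Theorem 3, a block of $\beta$ digits encodes $\lfloor\beta\log_2p\rfloor$ bits. Thus we can take
$$p^\nu=O\big(2^{N/(1-1/\beta)}\big).$$

Introduce $x=\varphi(t)$. Since $\rho\ge2$, we have $\varphi(t+1)\ge x+2$. So $\psi(z)=t$ for both $z=x$ and $z=x+1$. For these two values of $z$,
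$$
E_{i,r}(z)-E_{i,r}(x)=\begin{cases}z-x&\text{if }D_i(t)=r,\\0&\text{otherwise.}\end{cases} \tag{4}
$$

Consider a clause, and let $I$ be the set of at most $k\beta$ digits that it involves. For each setting $(r_i)_{i\in I}$ that satisfies the clause, introduce a variable $z$ with $x\le z\le x+1$. By Lemma 9 we may add the term
$$(|I|-1)(z-x)-\sum_{i\in I}\big(E_{i,r_i}(z)-E_{i,r_i}(x)\big).$$
By (4) this term equals $(z-x)(|I|-1-\mu)$, where $\mu$ is the number of $i\in I$ with $D_i(t)=r_i$. Its minimum over $z$ is $-1$ if all the digits match, and $0$ otherwise.

For fixed $t$ the terms are minimized independently, and at most one setting matches for each clause. The minimum for fixed $t$ is therefore minus the number of clauses that $t$ satisfies. By Lemma 6, the overall optimum determines whether the formula is satisfiable.

The system is feasible, and has $U=O(p^\nu)$. For fixed $k$, its size and its weights are polynomial in $N$. Replacing a variable of weight $w\neq0$ by $|w|$ equal copies brings the weights into $\{-1,0,1\}$. An algorithm as in the statement would thus solve $k$-SAT in time
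$$2^{N(1-\varepsilon)/(1-\varepsilon/2)}N^{O(1)}$$
for every $k$, contradicting SETH. □

**Remark 1:** Two questions remain for cyclic groups with $0<\kappa<1$. Theorem 3 gives the lower bound $(mU^\kappa)^{1-o(1)}$, whereas the polynomial factor in Theorem 2 is larger than $m$. We also do not know whether time $U^\kappa L^{O(1)}$ can be achieved in polynomial space.
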